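# The Price of Variance-Optimal Centroids in Federated Learning with Clustered Uplink and Downlink Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with clustered updates, each of $K$ clients rounds its $d$-dimensional update, without bias, onto $Z$ centroids that span its range. The server averages the results and rounds again. The MUCSC algorithm of Cui, Su, Zhou and Pan chooses the centroids on each link to minimize that link's variance. We determine the worst-case relative error of this round trip. For $Z\ge3$, $K\ge Z$ and large $d$, up to constants depending only on $Z$, it is
$$d^{1/(Z-1)}+d^{2/Z}K^{2/Z-1}.$$
The best rule for choosing centroids attains the first term alone. Thus, for fixed $K$, variance-optimal centroids are polynomially suboptimal. If clients must stay within a factor $A$ of their minimum variance, the best possible error is the same expression with $AK$ in place of $K$, and a simple clipping step attains it. For fixed numbers $Z_U,Z_D\ge3$ of uplink and downlink centroids and fixed $K\ge Z_D$, we find the exact exponent of $d$. This exponent also governs the worst-case coefficient of $1/T$ for FedAvg on strongly convex losses. That last lower bound is asymptotic in $T$ and assumes a step-size offset of at least $4d$.

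## I. Introduction

Federated learning (FL) sends model updates in two directions: from the clients to a parameter server (PS), and back. Cui et al. [1] compress both with Model Update Compression by Soft Clustering (MUCSC). The sender picks a few centroids, rounds each coordinate at random to an adjacent centroid, and transmits the centroids and the cluster IDs.

The convergence bound in [1] contains the sum of the uplink and downlink variances. MUCSC minimizes each summand, and [1] concludes that the effect of compression is minimized. For fixed numbers of centroids, their explicit bound on this effect grows as $d^2$.

However, the downlink variance depends on the uplink centroids, because the PS must cluster the clients' rounding noise as well as their updates. A client can save a little variance by creating noise at a magnitude that is expensive for the PS. We determine how much this can cost and how much of the cost can be avoided. For $Z\ge3$ centroids on each link and fixed $K\ge Z$, the orders are as follows.

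| Method | Worst-case relative error of a round trip |
|---|---|
| MUCSC, bound in [1] | $O(d^2)$ |
| Product of the two single-link bounds | $O(d^{2/(Z-1)})$ |
| MUCSC, this work | $\Theta(d^{2/Z})$ |
| Best centroid rule, this work | $\Theta(d^{1/(Z-1)})$ |

Our contributions are the following.

- We determine the round-trip error of MUCSC, including its dependence on $K\ge Z$ (Theorem 1).
- We prove a tight tradeoff between a client's approximation ratio and the round-trip error (Theorem 2). For fixed $K\ge Z$, no constant-factor solver for the MUCSC objective improves the exponent $2/Z$.
- We find the exact exponent for fixed $Z_U,Z_D\ge3$ and fixed $K\ge Z_D$ (Theorem 3).
- We show that this exponent appears in actual runs of FedAvg on a quadratic problem, under the step sizes specified in Theorem 4.

Sec. II reviews related work and Sec. III defines the model. Sec. IV gives the clipping algorithm, Sec. V states the results, and Sec. VI concludes. The proofs are in the appendices.

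## II. Related Work

### A. Choosing Quantization Levels

Minimizing the MUCSC objective is known as adaptive stochastic quantization. ZipML [2] solves it by dynamic programming, and QUIVER [3] does so in $O(Zd)$ time on sorted input. ALQ [4] fits levels to a gradient distribution. Recent variants treat inner products [5] and entropy constraints [6]. These objectives measure the error of one quantization.

Geometrically spaced levels come from natural dithering [7] and NUQSGD [8]. With a tuned ratio they give relative variance $O(d^{1/(Z-1)})$ on one link. We use this as a baseline and do not claim it as new. Global-QSGD [9] aligns the clients' scales to make aggregation easier. Our clipping step borrows geometric spacing and the aim of compatible levels, but needs no shared norm.

### B. Compressing Both Links

For general unbiased compressors with relative variances $\omega_U$ and $\omega_D$, the standard analysis gives a factor $(1+\omega_U/K)(1+\omega_D)$ [10], [11]. EF21-P [12] and BiCoLoR [13] decouple the two variances by changing the optimization method. We keep the method fixed and ask how the errors compose when centroids adapt to their input. We know of no earlier matching bounds for this question.

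Other formats, such as quantization after a shared random rotation [14], have dimension-free relative variance. Our lower bounds concern the clustering format of [1] and do not apply to them.

## III. Preliminary

A *tuple* for $\mathbf x\in\mathbb R^d$ is a list $R=(r_1\le\dots\le r_Z)$ with $r_1=\min_m x_m$ and $r_Z=\max_m x_m$. Its *cells* are the $Z-1$ intervals $[r_z,r_{z+1}]$. Each coordinate is rounded independently and without bias to an endpoint of its cell. A cell $[a,b]$ has width $\Delta=b-a$ and cost
$$W=\sum_{m:\,x_m\in[a,b]}(b-x_m)(x_m-a).$$
The expected absolute rounding errors in a cell of positive width sum to $2W/\Delta$. Let $J(\mathbf x,R)$ be the total cost, and let $J_Z(\mathbf x)$ be its minimum over tuples.

A list that extends beyond the range of $\mathbf x$ can be *trimmed* by projecting it onto that range. Trimming shrinks every cell that keeps positive width, so it does not increase the cost.

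An *uplink rule* assigns a tuple of $Z_U$ centroids to each vector. A tuple is *$A$-approximate* if $J(\mathbf x,R)\le A\,J_{Z_U}(\mathbf x)$, and a rule is $A$-approximate if all its tuples are. By *MUCSC* we mean any $1$-approximate rule. This is the optimum that the iteration in [1] seeks and that [2], [3] compute.

In a round trip, clients round $\mathbf x_1,\dots,\mathbf x_K$ independently. The PS forms the average $\mathbf D$ of the results and rounds it to $\widetilde{\mathbf D}$ with an optimal tuple of $Z_D$ centroids. Write $\bar{\mathbf x}=\frac1K\sum_k\mathbf x_k$. By unbiasedness, the *round-trip error* is
$$\mathbb E\|\widetilde{\mathbf D}-\bar{\mathbf x}\|^2=J^U+\mathbb E\,J_{Z_D}(\mathbf D),\qquad J^U=\frac1{K^2}\sum_kJ(\mathbf x_k,R_k).$$
This is the quantity $\psi$ in [1, Theorem 1] for equal weights. We study
$$\mathcal E=\sup_{\mathbf x_1,\dots,\mathbf x_K}\ \frac{\mathbb E\|\widetilde{\mathbf D}-\bar{\mathbf x}\|^2}{\frac1K\sum_k\|\mathbf x_k\|^2}.$$
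Throughout, $Z_U,Z_D\ge3$.

| Notation | Meaning |
|---|---|
| $p,\ p'$ | $\lfloor Z_D/2\rfloor-1$ and $\lceil Z_D/2\rceil-1$, so $p+p'=Z_D-2$ |
| $\Phi(Q)$ | $d^{1/(Z-1)}+d^{2/Z}Q^{2/Z-1}$, when $Z_U=Z_D=Z$ |
| $\lesssim,\ \asymp$ | bounds up to constants depending only on $Z_U,Z_D$ |
| $(v)_+$ | $\max\{v,0\}$ |

## IV. Clipped MUCSC Algorithm Design

### A. Uplink Compression

Let $Z_U=Z_D=Z$. The following step modifies any given tuple. It takes $O(Z)$ operations once the norm and range of $\mathbf x$ are known.

> **Algorithm 1: Clipping**
>
> **Input:** $\mathbf x\ne0$, a tuple $R$, and $1\le\lambda\le d^{1/(Z-1)}$.
>
> 1. Set $u(r)=\operatorname{arcsinh}(\sqrt d\,r/\|\mathbf x\|)$ and $\ell=\operatorname{arcsinh}\sqrt d$.
> 2. For each $z$, move $r_z$ so that $u(r_z)$ is projected onto $[-\ell+(z-1)\ln\lambda,\ \ell-(Z-z)\ln\lambda]$.
> 3. Trim the list and return it.

The intervals in step 2 are nonempty because $(Z-1)\ln\lambda\le\ln d\le2\ell$. Lemma 3 shows that clipping adds at most $\lambda\|\mathbf x\|^2/2$ to the cost.

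For $A\ge2$, *Clipped MUCSC* uses
$$\lambda=\min\{d^{1/(Z-1)},(dAK)^{1/Z}\}.$$
The client computes an optimal tuple. It keeps the tuple if $J_Z(\mathbf x)\le\lambda\|\mathbf x\|^2/A$, and clips it otherwise. A clipped tuple then costs at most $(1+A/2)J_Z(\mathbf x)$, so the rule is $A$-approximate.

### B. Downlink Compression

The PS and the message format are unchanged. A suboptimal downlink tuple can only increase the round-trip error, so our lower bounds on it hold however the PS chooses its centroids.

## V. Error and Convergence Rate Analysis

### A. Equal Numbers of Centroids

**Theorem 1.** *Let $Z_U=Z_D=Z\ge3$ and $K\ge Z$, and let $d$ exceed a constant depending only on $Z$. Then MUCSC, with any tie-breaking, satisfies*
$$\mathcal E\asymp d^{1/(Z-1)}+d^{2/Z}K^{2/Z-1}.$$

Appendices A and B prove the upper and lower bounds of Theorems 1–3.

**Remark.** The mechanism is visible at $Z=3$ with fixed $K$. Suppose a client holds one coordinate equal to $1$, about $d^{2/3}$ coordinates equal to each of $\pm d^{-1/3}$, and zeros elsewhere. Placing the middle centroid at $0$ or at $d^{-1/3}$ costs order $d^{1/3}$ either way. Constants can make the second choice optimal, and it turns every zero into $\pm d^{-1/3}$. If another client supplies a coordinate near $-1$, the PS needs its outer centroids for the extremes. It then pays about the $\ell_1$ norm of the noise, which is of order $d^{2/3}$.

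### B. Tradeoff between Uplink Variance and Round-Trip Error

**Theorem 2.** *Under the assumptions of Theorem 1, for every $A\ge1$,*
$$\inf_{A\text{-approximate rules}}\mathcal E\ \asymp\ d^{1/(Z-1)}+d^{2/Z}(AK)^{2/Z-1}.$$
*This order is attained by Clipped MUCSC if $A\ge2$, and by MUCSC if $A<2$. Every uplink rule has $\mathcal E\gtrsim d^{1/(Z-1)}$. Any rule that always finishes by clipping with $\lambda=d^{1/(Z-1)}$ attains that order.*

**Remark.** The optimal order is available to an $A$-approximate rule exactly when $AK\gtrsim d^{1/(Z-1)}$. With few clients, an optimal protocol must therefore be polynomially bad for the MUCSC objective on some inputs. For fixed $K$ and even $Z$, MUCSC with $Z$ centroids has the order of error that $Z/2+1$ clipped centroids achieve. For large $Z$, this is nearly one bit per coordinate on each link.

### C. Unequal Numbers of Centroids

For $t\ge0$ define
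$$\varepsilon(t)=\max_{i+i'=Z_U-2}\ \min\Big\{\frac t{i+1},\ \frac{1-t}{i'}\Big\},$$
where $i,i'$ are nonnegative integers and the second entry is omitted when $i'=0$. Given $\gamma\ge0$, put
$$a_0=0,\qquad t_j=a_{j-1}+\gamma,\qquad a_j=t_j-\varepsilon(t_j).$$
The map $t\mapsto t-\varepsilon(t)$ is continuous and nondecreasing, and it vanishes at $0$. Hence the equation
$$\gamma+a_p+a_{p'}=1\tag{1}$$
has a unique root $\gamma=\gamma(Z_U,Z_D)\in(0,1]$.

**Theorem 3.** *Fix $Z_U,Z_D\ge3$ and $K\ge Z_D$. As $d\to\infty$, MUCSC has $\mathcal E=\Theta(d^{\gamma})$. For fixed $A$, every $A$-approximate rule has $\mathcal E=\Omega(d^\gamma)$. The constants may depend on $Z_U,Z_D,K,A$. Moreover,*
$$\frac1{Z_D-1}\Big(1+\frac{Z_D-2}{Z_U}\Big)\le\gamma\le\frac1{Z_D-1}\Big(1+\frac{Z_D-2}{Z_U-1}\Big).\tag{2}$$

**Remark.** By (2), $\gamma>1/(Z_D-1)$. Thus no fixed number of variance-optimal uplink centroids, however large, does as well as $Z_D$ clipped ones. Examples are $\gamma(Z,Z)=2/Z$, $\gamma(4,3)=2/3$, $\gamma(3,4)=3/5$ and $\gamma(4,16)=129/371$.

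### D. Convergence of FedAvg

We use the setting of [1], [15]. There are $N$ clients with weights $p_i$, and each takes $E$ local steps per round. The losses $F_i$ are $L$-smooth and $\mu$-strongly convex. Stochastic gradients are unbiased and independent, with variance at most $\sigma_i^2$ and second moment at most $G^2$ along the run. Let $F=\sum_ip_iF_i$ have minimizer $\mathbf w^*$, and put $\Gamma=F^*-\sum_ip_iF_i^*$.

In the *full mode*, all $K=N$ clients participate with equal weights. In the *partial mode*, $K$ clients are drawn with replacement according to the weights, and each draw is rounded independently. The step size is $\eta_t=2/(\mu(t+t_0))$, with offset $t_0\ge\max\{8L/\mu,E\}$.

**Theorem 4.** *The following hold in both modes.*

*(a) For every uplink rule and every multiple $T$ of $E$,*
$$\mathbb EF(\mathbf w_T)-F^*\le\frac{L}{2(T+t_0)}\max\Big\{\frac{4\tau}{\mu^2},\ t_0\|\mathbf w_0-\mathbf w^*\|^2\Big\},$$
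*where $\tau=\sum_ip_i^2\sigma_i^2+6L\Gamma+8(E-1)^2G^2+4E^2G^2(1/K+\mathcal E)$.*

*(b) Fix $Z_U,Z_D\ge3$, $K\ge Z_D$ and $A\ge1$. There is $c>0$ such that, for all large $d$, some problem with $N=K$, $L=\mu=E=1$, $\Gamma=0$, $\sigma_i\le1$ and $\mathbf w_0=\mathbf w^*$ has the following property. For every $t_0\ge4d$ and every $A$-approximate rule, the run satisfies the assumptions with $G^2=2$, and*
$$\liminf_{T\to\infty}\ T\,\big(\mathbb EF(\mathbf w_T)-F^*\big)\ge c\,d^{\gamma}.$$

Appendix C contains the proof.

**Remark.** For $Z_U=Z_D=Z$ and fixed $K\ge Z$, the $d^2$ in the rates of [1] can be lowered to $d^{2/Z}$. In the setting of (b), it can be lowered no further. Always clipping with $\lambda=d^{1/(Z-1)}$ gives $O(d^{1/(Z-1)}/T)$ on the same problem. The large offset serves only to keep $G$ independent of $d$.

## VI. Conclusion

Within the clustering format, minimizing the variance on each link does not minimize the round-trip error, even in order of magnitude. We determined the worst-case loss and showed that clipping gives the optimal tradeoff when both links use the same number of centroids. The results are asymptotic in $d$, and we have not optimized the constants or run experiments. The range $2\le K<Z_D$ remains open, as does the sharp dependence on $K$ in Theorems 3 and 4.

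## Appendix A: Proof of the Upper Bounds

### A. Key Lemmas

In Lemmas 1–3, $\|\mathbf x\|=1$, $Z=Z_U$, $u(r)=\operatorname{arcsinh}(\sqrt d\,r)$ and $\ell=u(1)$. We use
$$e^\ell\le2.5\sqrt d,\qquad r\le \frac{e^{u(r)}}{2\sqrt d}.$$
For a cell $[a,b]$, write $\alpha=u(a)$ and $\beta=u(b)$, and call $\beta-\alpha$ its *length*. Let $i_-$ and $i_+$ be the numbers of cells below and above it. Put $i=\min\{i_-,i_+\}$ and $i'=\max\{i_-,i_+\}$, so $i+i'=Z-2$.

**Lemma 1.** *The coordinates lying in cells of length at most $\theta$ have total variance at most $2\sinh^2(\theta/2)\le e^\theta/2$.*

*Proof.* Put $s=(\alpha+\beta)/2$, $h=(\beta-\alpha)/2$ and $v=\sqrt d\,x_m$. Expanding gives
$$(v^2+1)\sinh^2h-(\sinh\beta-v)(v-\sinh\alpha)=(v\cosh h-\sinh s)^2\ge0.$$
So coordinate $m$ has variance at most $(x_m^2+1/d)\sinh^2h$. The factors $x_m^2+1/d$ sum to $2$. ∎

The next lemma shows that optimality restricts the position of an expensive cell.

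**Lemma 2.** *In an optimal tuple, every cell of cost $W\ge2$ satisfies*
$$\Delta\le5(2/W)^i,\qquad W/\Delta\le10\,d\,(2/W)^{i'}.$$

*Proof.* Let $c\in[a,b]$ be such that a cell $[a,c]$ would cost at most $3W/4$. We claim that
$$e^{u(c)}\le e^\ell(2/W)^{i_+}.\tag{3}$$
This is immediate if $i_+=0$. Otherwise, replace $b$ and the $i_+$ centroids above it by $i_++1$ points from $c$ to $1$, equally spaced in $u$. The cost below $a$ is unchanged. The cost above $a$ was at least $W$, and by Lemma 1 it is now at most $3W/4+\frac12e^{(\ell-u(c))/i_+}$. Optimality gives (3).

First take $c=a+3\Delta/4$. It qualifies because $c-v\le\frac34(b-v)$ for $v\in[a,c]$. By (3),
$$a+3\Delta/4\le1.25(2/W)^{i_+}.$$
Reflection gives $-(a+\Delta/4)\le1.25(2/W)^{i_-}$. Adding the two proves the first bound.

Next, Lemma 1 gives $\beta-\alpha\ge\ln(2W)\ge\ln4$. The point $c$ with $u(c)=\alpha+\ln W$ lies in $[a,b]$, and it qualifies by Lemma 1. Hence $We^\alpha\le e^\ell(2/W)^{i_+}$. Also
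$$\Delta\ge\frac{e^{-\alpha}-e^{-\beta}}{2\sqrt d}\ge\frac{e^{-\alpha}}{4\sqrt d}.$$
Therefore $W/\Delta\le10d(2/W)^{i_+}$. Reflection gives the same bound with $i_-$. ∎

**Lemma 3.** *Clipping increases the cost by at most $\lambda/2$. Afterwards, every cell of positive width satisfies*
$$\Delta\le2.5\lambda^{-i},\qquad W/\Delta\le2.5\,d\,\lambda^{-i'}.$$

*Proof.* Step 2 preserves the order, and it can move $r_1$ only down and $r_Z$ only up. Consider a cell after step 2 that is not contained in the old cell of the same index. Either its upper endpoint was raised to its lower limit, or its lower endpoint was lowered to its upper limit. Consecutive limits differ by $\ln\lambda$, so in both cases its length is at most $\ln\lambda$. Lemma 1 now gives the cost bound.

After step 2, and hence after trimming, a cell of positive width has
$$e^\beta\le e^\ell\lambda^{-i_+},\qquad e^{-\alpha}\le e^\ell\lambda^{-i_-}.$$
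Thus $\Delta\le(e^\beta+e^{-\alpha})/(2\sqrt d)\le2.5\lambda^{-i}$. With $s,h$ as in Lemma 1, we have $\Delta=2\cosh s\,\sinh h/\sqrt d$. Therefore
$$\frac W\Delta\le\sqrt d\,\frac{\sinh h}{\cosh s}\le\sqrt d\,\min\{e^\beta,e^{-\alpha}\}\le2.5\,d\,\lambda^{-i'}.\qquad∎$$

A *ladder* is a sequence $1=g_0\ge g_1\ge\dots\ge g_{p'}>0$. Its *value* and *ratio* are
$$V=d\,g_pg_{p'},\qquad q=\max_{1\le j\le p'}g_{j-1}/g_j.$$
A cell of positive width for a unit vector is *safe* if, for some $0\le j\le p$,
$$\Delta\le20g_j\quad\text{and}\quad W/\Delta\le20V/g_j.$$
We call one such $j$ its *class*. For other nonzero vectors, we first normalize. Cells of width zero cost nothing and are ignored.

**Lemma 4.** *Suppose that, for every $\mathbf x$, the unsafe cells of a rule cost at most $s\|\mathbf x\|^2$ in total. Then $\mathcal E\lesssim V+q(1+s/K)$.*

*Proof.* Normalize so that $\frac1K\sum_k\|\mathbf x_k\|^2=1$. Then $\frac1K\sum_k\|\mathbf x_k\|\le1$ and $\|\mathbf D\|_\infty\le1$. A safe cell of client $k$ costs at most $400V\|\mathbf x_k\|^2$, so $J^U\lesssim V+s/K$.

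Write $\mathbf D=\mathbf y+\sum_{j=0}^p\mathbf e_j$. Here $\mathbf e_j$ is the average of the rounding errors in cells of class $j$, and $\mathbf y$ is $\bar{\mathbf x}$ plus the average of the remaining errors. Safety and independence give
$$\|\mathbf e_j\|_\infty\le20g_j,\qquad g_j\,\mathbb E\|\mathbf e_j\|_1\lesssim V,\qquad\mathbb E\|\mathbf y\|^2\le1+s/K.\tag{4}$$

Put $H=40Z_D$. The PS could use the centroids $\pm Hg_0,\dots,\pm Hg_p$, together with $0$ if $Z_D$ is odd. Consider one coordinate $v=y+\sum_le_l$ of $\mathbf D$, and let $j\le p$ be the largest index with $|v|\le Hg_j$.

Suppose $j<p$. The variance is at most $Hg_j|v|\le qv^2$. Also $\sum_{l>j}|e_l|\le Hg_{j+1}/2\le|v|/2$. Hence either $|v|\le4|y|$ or $|v|\le4\sum_{l\le j}|e_l|$. The variance is therefore at most $16qy^2+4H\sum_lg_l|e_l|$.

If $j=p$ and $Z_D$ is even, the variance is at most $H^2g_p^2=H^2V/d$. If $j=p$ and $Z_D$ is odd, it is at most
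$$Hg_p|v|\le Hg_p|y|+H\sum_lg_l|e_l|,$$
and $g_p|y|\le qy^2+V/d$ by the arithmetic–geometric mean inequality.

Summing over the coordinates gives
$$J_{Z_D}(\mathbf D)\lesssim q\|\mathbf y\|^2+\sum_lg_l\|\mathbf e_l\|_1+V.$$
Now apply (4). ∎

### B. Upper Bounds in Theorems 1 and 2

Take $g_j=\lambda^{-j}$, so $q=\lambda$ and $V=d\lambda^{2-Z}$. For every cell we have $i\le p$ and $V/g_i=d\lambda^{-i'}$.

By Lemma 2, cells of an optimal tuple with normalized cost at least $2\lambda$ are safe. Thus MUCSC has $s\le2Z\lambda$. By Lemma 3, all cells of a clipped tuple are safe. Thus Clipped MUCSC has $s\le\lambda/A$.

Put $Q=K$ in the first case and $Q=AK$ in the second, and take $\lambda=\min\{d^{1/(Z-1)},(dQ)^{1/Z}\}$. Lemma 4 gives
$$\mathcal E\lesssim d\lambda^{2-Z}+\lambda+\lambda^2/Q\lesssim\Phi(Q).$$
For $A<2$ we have $\Phi(K)\asymp\Phi(AK)$. A rule that always clips with $\lambda=d^{1/(Z-1)}$ has $s=0$ and $V=q=\lambda$, which gives the remaining claim.

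### C. Upper Bound and Exponent in Theorem 3

The definition of $\varepsilon$ gives three facts:

- $\varepsilon(t)=t$ on $[0,1/(Z_U-1)]$, by taking $i=0$.
- $\varepsilon(t)\le1/(Z_U-1)$ on $[0,1]$, since $(i+1)+i'=Z_U-1$.
- $\varepsilon(t)\ge1/Z_U$ on $[1/Z_U,1]$, by choosing $i$ with $i+1\le Z_Ut\le i+2$.

If $\gamma\le1/(Z_U-1)$, all $a_j$ vanish, contradicting (1). So $\gamma>1/(Z_U-1)$. The sequence $a_j$ is nondecreasing, because its recursion is monotone and $a_1\ge a_0$. For $1\le j\le p'$, equation (1) therefore gives
$$t_j+a_j\le1,\qquad\frac1{Z_U}\le\varepsilon(t_j)\le\frac1{Z_U-1},\qquad a_j-a_{j-1}=\gamma-\varepsilon(t_j)>0.\tag{5}$$
In particular, $\gamma<1$. Substituting the increments into (1) expresses $(Z_D-1)\gamma$ as $1$ plus a sum of $Z_D-2$ values $\varepsilon(t_j)$. This proves (2).

Take the ladder $g_j=d^{-a_j}$. It has $V=d^\gamma$, $q\le V$ and $V/g_{j-1}=d^{t_j}$.

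Consider a cell of an optimal tuple for a unit vector, with $W\ge2$, and put $M=W/\Delta$. Since $i'\ge1$, Lemma 2 rearranges to
$$\Delta\le20\min\{M^{-i/(i+1)},\ (d/M)^{1/i'}/M\}.$$
The right side is nonincreasing in $M$. So $M\ge d^{t_j}$ implies $\Delta\le20d^{\varepsilon(t_j)-t_j}=20g_j$.

Let $j\le p'$ be the largest index with $\Delta\le20g_j$. It exists because $\Delta\le2$. If $j<p'$, then $M<d^{t_{j+1}}=V/g_j$, and the cell is safe. If $j=p'$, then $\Delta\le20g_p$ and $M\le d\Delta\le20V/g_p$, and the cell is again safe.

Hence $s\le2Z_U$, and Lemma 4 gives $\mathcal E\lesssim d^\gamma$. ∎

## Appendix B: Proof of the Lower Bounds

All ladders in this appendix are strictly decreasing.

### A. Key Lemmas

The first lemma describes averages that the PS cannot cluster cheaply.

**Lemma 5.** *Let the inputs have norm at most $1$, and let $0<c\le1$. Suppose that:*

1. *with probability at least $3/4$, both $\max_mD_m>c$ and $\min_mD_m<-c$;*
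2. *$\mathbb E\sum_m(\pm D_m-cg_j)_+\ge2cV/g_{j-1}$ for both signs and all $1\le j\le p'$.*

*If $V$ exceeds a constant depending only on $c$ and $Z_D$, the round-trip error is at least $c^2V/4$.*

*Proof.* We may assume $J^U\le V$. The coordinates of $\mathbf D$ are independent, and $(\cdot)_+$ is 1-Lipschitz. So each sum in condition 2 has variance at most $V$. By Chebyshev's inequality, it falls below $cV/g_{j-1}$ with probability at most $1/(c^2V)$.

For large $V$, with probability at least $1/2$, the event in condition 1 occurs and every sum is at least $cV/g_{j-1}$. Fix such a $\mathbf D$.

Consider the intervals $(c,\infty)$ and $(cg_j,cg_{j-1}]$ for $1\le j\le p'$, together with their reflections. The two outer intervals contain centroids. If $(cg_j,cg_{j-1}]$ contains none, every centroid satisfies
$$r^2\ge cg_{j-1}(r-cg_j)_+.$$
Jensen's inequality then gives $\mathbb E[\|\widetilde{\mathbf D}\|^2\mid\mathbf D]\ge c^2V$. The same holds if a reflected interval contains none.

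Otherwise, all $2(p'+1)\ge Z_D$ intervals contain centroids. Then $Z_D$ is even, $p=p'$, and every centroid has magnitude greater than $cg_p$. Thus $\|\widetilde{\mathbf D}\|^2\ge c^2dg_p^2=c^2V$.

It follows that the error $\mathbb E\|\widetilde{\mathbf D}\|^2-\|\bar{\mathbf x}\|^2$ is at least $c^2V/2-1\ge c^2V/4$. ∎

The second lemma forces nearly optimal clients to create noise of a prescribed magnitude.

**Lemma 6.** *There are $c_0\in(0,1]$ and $C_0\ge1$, depending only on $Z=Z_U$, with the following property. Let $A\ge1$, let $n\ge1$ be an integer, and let $i,i'\ge0$ be integers with $i+i'=Z-2$. Suppose*
$$\lambda\ge C_0An,\qquad\lambda^{i+1}\le M\le d\lambda^{-i'},\qquad M^2\le\frac{d\lambda}{An}.\tag{6}$$
*Then there is a vector $\mathbf x$ of norm at most $1$, with at least $d/2$ zero coordinates, for which the following holds. If $n$ clients round $\mathbf x$ with any $A$-approximate tuples, the sum $\mathbf S$ of their errors satisfies*
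$$\mathbb E\sum_m\Big(S_m-\frac{c_0\lambda}{AM}\Big)_+\ge c_0\,nM.$$

*Proof.* **Construction.** Put $\kappa=1/(640Z^2)$, $C_0=160Z/\kappa$, and
$$d_1=\lfloor d/(2Z)\rfloor,\qquad\Lambda=\kappa\lambda,\qquad M_1=\kappa M,\qquad\omega=\frac{\Lambda}{40ZA}.$$
By (6), $d\ge C_0$, so $d_1\ge d/(4Z)$. Also
$$\omega\ge4n,\qquad\Lambda^{i+1}\le M_1\le d_1\Lambda^{-i'},\qquad M_1^2\le\frac{d_1\omega}{4n}.$$
Let $b=\omega/M_1$. For $0\le l\le i'$, define
$$y_l=\begin{cases}1/(M_1\Lambda^l),&M_1\Lambda^l\le\sqrt{d_1},\\-M_1\Lambda^l/d_1,&\text{otherwise}.\end{cases}$$
The inequalities above give $b\ge4n|y_0|$, whichever sign $y_0$ has. The $Z$ numbers
$$b,\ b\Lambda,\ \dots,\ b\Lambda^i,\qquad y_0,\ \dots,\ y_{i'}$$
are distinct and have magnitudes in $[d_1^{-1/2},1]$.

Let $\mathbf x$ contain each such number $y$ exactly $\lceil y^{-2}\rceil$ times, and zeros elsewhere. It has at most $Zd_1\le d/2$ nonzero coordinates, and $\|\mathbf x\|^2\le2Z$. We rescale it at the end.

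**Cost of an approximate tuple.** The vector has $Z+1$ distinct values. If $y_0>0$, using all of them except $y_0$ as centroids costs at most $2b/y_0=2\omega$. If $y_0<0$, using all except $0$ costs at most $db|y_0|\le4Z\omega$. So every $A$-approximate tuple costs at most $4ZA\omega=\Lambda/10$.

For each nonzero value $y$, define the window
$$I(y)=\{sy:\ 1/2<s\le\Lambda/2\}.$$
If it contained no centroid, each copy of $y$ would have variance at least $\frac12(\Lambda/2-1)y^2\ge\Lambda y^2/8$. Their total would exceed $\Lambda/10$. Hence every window contains a centroid.

**A forced gap.** Put $h=|y_0|/2$ and $H=b/4$, so $nh\le H/2$. We find a block of at least $M_1/(2h)$ coordinates with a common value $v$, whose cell contains $[v-h,v+H]$ in every $A$-approximate tuple.

Suppose $y_0<0$. The $Z$ windows are disjoint, so they contain all the centroids. Thus $[y_0/2,b/2]$ contains none. The zeros form the required block, since $(d/2)h\ge M_1/2$.

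Suppose $y_0>0$. The interval $I_0=(y_0/2,b/2]$ and the $Z-1$ windows other than $I(y_0)$ are disjoint. Assume that $I_0$ contains a centroid. Then these $Z$ sets contain all the centroids. Some centroid is nonpositive, so some $y_l$ is negative. For the first such $l$, we have $y_{l-1}|y_l|=\Lambda/d_1$, and $[y_l/2,y_{l-1}/2]$ contains no centroid. The zeros then cost at least
$$\frac d2\cdot\frac{\Lambda}{4d_1}>\frac\Lambda{10},$$
a contradiction. So $I_0$ contains no centroid. The copies of $y_0$ form the required block, since $y_0^{-2}h=M_1/2$.

**The resulting noise.** On the block, each client's error is a mean-preserving spread of the mean-zero variable on $\{-h,H\}$. By independence and Jensen's inequality, replacing the errors by such variables can only decrease $\mathbb E(S_m-H/4)_+$.

Each replacement equals $H$ with probability $\pi=h/(h+H)$, where $2h/(3H)\le\pi\le1/(2n)$. Exactly one of them equals $H$ with probability
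$$n\pi(1-\pi)^{n-1}\ge\frac{nh}{3H}.$$
Their sum is then at least $H/2$. Hence $\mathbb E(S_m-H/4)_+\ge nh/12$.

Summing over the block gives at least $\kappa nM/24$, at the threshold $H/4=\lambda/(640ZAM)$. Dividing $\mathbf x$ by $\sqrt{2Z}$ completes the proof. ∎

The third lemma assigns a group of clients to each step of a ladder.

**Lemma 7.** *Let $K\ge Z_D$, $n=\lfloor K/Z_D\rfloor$ and $0<\theta\le1$. Suppose that, for each $1\le j\le p'$, a pair $(\lambda_j,M_j)$ satisfies (6) for some $i,i'$, and*
$$M_j\ge\frac{\theta V}{g_{j-1}},\qquad\frac{\lambda_j}{AKM_j}\ge\theta g_j.$$
*There are $c,C>0$, depending only on $Z_U,Z_D,\theta$, such that the following holds. If $V$, $d/V$ and all $Vg_j/g_{j-1}$ are at least $C$, then some inputs of norm at most $1$ have round-trip error at least $cV$ for every choice of $A$-approximate tuples.*

*Proof.* For each $j$, take the vector from Lemma 6 and permute it so that its first two coordinates vanish. Give it to $n$ clients, and give its negative to $n$ others. This uses $2p'n\le(Z_D-1)n$ clients. The remaining clients, at least $K/Z_D$ of them, hold $(1,-1,0,\dots,0)/\sqrt2$.

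Put $c_1=c_0\theta/(8Z_D)$. Errors from other groups are independent and have mean zero. Lemma 6, Jensen's inequality and $n/K\ge1/(2Z_D)$ therefore give
$$\mathbb E\sum_m\big(\pm(D_m-\bar x_m)-2c_1g_j\big)_+\ge\frac{4c_1V}{g_{j-1}}.$$
For $s>0$, we have
$$(v-y-2s)_+\le(v-s)_++(-y-s)_+\le(v-s)_++\frac{y^2}{4s}.$$
Since $\|\bar{\mathbf x}\|\le1$, it follows for large $C$ that
$$\mathbb E\sum_m(\pm D_m-c_1g_j)_+\ge\frac{4c_1V}{g_{j-1}}-\frac1{4c_1g_j}\ge\frac{2c_1V}{g_{j-1}}.$$
This is condition 2 of Lemma 5.

We may assume $J^U\le V$. The remaining clients send their first two coordinates exactly. Every other client has at least $d/2$ zero coordinates, all with the same variance. Thus $D_1$ and $D_2$ each have variance at most $2V/d$, while
$$\mathbb ED_1=-\mathbb ED_2\ge\frac1{\sqrt2Z_D}\ge2c_1.$$
For large $C$, Chebyshev's inequality gives condition 1. Apply Lemma 5. ∎

### B. Lower Bounds in Theorems 1 and 2

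We first treat an arbitrary rule. Put $V=d^{1/(Z-1)}$ and $g_j=V^{-j}$. This ladder has value $V$.

Form a vector containing each of $\pm g_j$ exactly $\lceil g_j^{-2}/(4Z)\rceil$ times, for $0\le j\le p'$, and zeros elsewhere. These entries fit for large $d$, because $g_{p'}^{-2}\le d$. The squared norm is at most $2Z$. Give this vector, divided by $\sqrt{2Z}$, to every client.

Its extreme coordinates are sent exactly. By Jensen's inequality, for small $c=c(Z)$,
$$\mathbb E\sum_m(\pm D_m-cg_j)_+\ge\frac{(2Z)^{-1/2}-c}{4Zg_j}\ge\frac{2c}{g_j}=\frac{2cV}{g_{j-1}}.$$
Lemma 5 gives $\mathcal E\gtrsim d^{1/(Z-1)}$.

Now consider an $A$-approximate rule, and put
$$\lambda=(dAK)^{1/Z},\qquad\eta=\frac\lambda{AK}.$$
Then $d=\eta\lambda^{Z-1}$, and the second term of $\Phi(AK)$ equals $\eta\lambda=\eta(d/\eta)^{1/(Z-1)}$. If $\eta$ is at most a constant depending on $Z$, the preceding bound suffices.

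Otherwise, take $g_j=\lambda^{-j}$, so $V=\eta\lambda$. Use
$$\lambda_j=\lambda,\qquad M_j=\eta\lambda^j,\qquad i=j-1,\qquad i'=Z-1-j.$$
Conditions (6) hold because $\lambda=\eta AK$, $M_j\lambda^{i'}=d$ and $M_j^2\le d\eta$. The last inequality uses $2p'\le Z-1$.

We also have $M_j=V/g_{j-1}$ and $\lambda/(AKM_j)=g_j$. Each of $V$, $d/V$ and $Vg_j/g_{j-1}$ is at least $\eta$. Lemma 7 with $\theta=1$ gives $\mathcal E\gtrsim\eta\lambda$. Hence $\mathcal E\gtrsim\Phi(AK)$, and $A=1$ gives Theorem 1. ∎

### C. Lower Bound in Theorem 3

Take $g_j=d^{-a_j}$, so $V=d^\gamma$. Put
$$\theta=\frac1{AK},\qquad\lambda_j=\theta d^{\varepsilon(t_j)},\qquad M_j=\theta d^{t_j},$$
and choose $i,i'$ attaining the maximum in $\varepsilon(t_j)$.

By (5), the first condition of (6) holds for large $d$. The second follows from the choice of $i,i'$ and from $t_j\le1$. The third follows from $2t_j-\varepsilon(t_j)=t_j+a_j\le1$.

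Moreover, $M_j=\theta V/g_{j-1}$ and $\lambda_j/(AKM_j)=\theta g_j$. The quantities $V$, $d/V$ and $Vg_j/g_{j-1}=d^{\varepsilon(t_j)}$ all tend to infinity. Lemma 7 gives inputs with error $\Omega(d^\gamma)$ for all $A$-approximate tuples. ∎

## Appendix C: Proof of Convergence

### A. Upper Bound

Let $\delta_t$ be the expected squared distance from the weighted average of the local models to $\mathbf w^*$.

We use the one-step estimate of Li et al. [15, Lemmas 1–5]. It holds under the assumptions of Sec. V-D when the steps are nonincreasing, $\eta_t\le1/(4L)$ and $\eta_t\le2\eta_{t+E}$. A local step, followed by uncompressed aggregation when it is due, satisfies
$$\delta_{t+1}\le(1-\mu\eta_t)\delta_t+\eta_t^2\big(\tau-4E^2G^2\mathcal E\big).$$
Here the bracket is $\tau$ without its compression term.

Each client's update has second moment at most $4E^2G^2\eta_t^2$. Compression adds an error with conditional mean zero and second moment at most $4E^2G^2\eta_t^2\mathcal E$. Therefore
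$$\delta_{t+1}\le(1-\mu\eta_t)\delta_t+\eta_t^2\tau.$$
Put $v=\max\{4\tau/\mu^2,t_0\delta_0\}$. If $\delta_t\le v/(t+t_0)$, then
$$\delta_{t+1}\le\frac{v(t+t_0-1)}{(t+t_0)^2}\le\frac v{t+t_0+1}.$$
Induction and $L$-smoothness prove (a).

### B. Lower Bound

Let $\mathbf x_1,\dots,\mathbf x_K$ be the inputs from Appendix B-C. Give the $K$ clients equal weights. Client $k$ has the two samples $\boldsymbol\xi=\pm\mathbf x_k$, draws one uniformly at each step, and uses the loss $\frac12\|\mathbf w+\boldsymbol\xi\|^2$. Start at $\mathbf w_0=0$. Then
$$F(\mathbf w)-F^*=\tfrac12\|\mathbf w\|^2,\qquad\Gamma=0,\qquad\sigma_k\le1.$$

The iteration is $\mathbf w_{t+1}=(1-\eta_t)\mathbf w_t-\eta_t\boldsymbol\zeta_t$, where $\boldsymbol\zeta_t$ has conditional mean zero. With $s_t=\mathbb E\|\boldsymbol\zeta_t\|^2$, we have
$$\delta_{t+1}=(1-\eta_t)^2\delta_t+\eta_t^2s_t.\tag{7}$$

Rounding never increases the $\ell_\infty$ norm, so $s_t\le d(1+\delta_t)$. Since $t_0\ge4d$, we have $2d\eta_t\le1$. Induction in (7) gives $\delta_t\le1$. Thus $G^2=2$ is valid, and part (a) gives $\delta_t\to0$.

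For arbitrary inputs, let $\varphi$ be the least round-trip error over all choices of $A$-approximate tuples. We claim that $\varphi$ is lower semicontinuous.

The law of a rounded coordinate is weakly continuous in the coordinate and the tuple. This includes limits in which the coordinate meets a centroid, because its variance then tends to zero. The functions $J$ and $J_Z$ are continuous. So the round-trip error is continuous in the inputs and tuples, and being $A$-approximate is a closed condition. Tuples for bounded inputs are bounded, and the claim follows by passing to convergent subsequences.

In either mode, with probability at least $(2K)^{-K}$ and independently of $\mathbf w_t$, every client participates once and draws its positive sample. The inputs to compression are then $\eta_t(\mathbf w_t+\mathbf x_k)$. The function $\varphi$ is homogeneous of degree two, and $\mathbf w_t\to0$ in probability. Hence
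$$\liminf_ts_t\ge(2K)^{-K}\varphi(\mathbf x_1,\dots,\mathbf x_K)=\Omega(d^\gamma).$$

Finally, with $u=t+t_0$, equation (7) becomes
$$u^2(u-1)^2\delta_{t+1}=(u-1)^2(u-2)^2\delta_t+4(u-1)^2s_t.$$
Summing over $t<T$ gives $\liminf_TT\delta_T\ge\frac43\liminf_ts_t$. This proves (b). ∎
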